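# Deadline-Constrained Spectrum Access: How Many Handoffs Does Full Reliability Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how often a secondary user must hand off to meet a deadline almost as reliably as if it always moved to the best idle channel. We consider two or more fully sensed Markov channels with positive transition probabilities and integer rates. A packet of size $\lfloor\rho D\rfloor$ has deadline $D$, the load $\rho$ is below the mean rate of the pooled channels, and any leftover data incurs a positive, nondecreasing, polynomially bounded penalty. The expected penalty must be within a fixed factor $1+\varepsilon$ of its minimum. As $D\to\infty$, the least expected number of handoffs is bounded below a critical load, of order $D^{1/3}$ at that load, and linear above it. We find the critical load and both leading constants. We also allow arbitrary nonnegative silent, transmission and switching costs, and determine the first-order tradeoff between these costs and the exponent of the penalty.

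## I. Introduction

A secondary user (SU) in a cognitive radio network protects a deadline by leaving a channel that has become busy or poor. Every such handoff has an overhead. An SU that always moves to the best idle channel gets the full diversity of the band, but its number of handoffs is linear in the deadline. An SU that never moves pays no overhead, but is exponentially more likely to be late. It is natural to ask whether the reliability of the first can be had at nearly the cost of the second.

Channel selection with switching costs has been studied without a deadline, for example over identical two-state channels in [4]. Scheduling under a hard deadline has been studied without channel switching, for example in the asymptotic analysis of [5]. Chance-constrained dynamic programming [6] handles a bound on the failure probability algorithmically. However, these works do not give the cost of approaching the smallest achievable deadline-miss probability.

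Deadlines and handoffs were combined in Markov decision process (MDP) models in [2], [3]. Xue *et al.* [1] included occupancy and quality dynamics, the choice of target channel, and a penalty that depends on the leftover data. They compared the optimal policy by simulation with the two policies above, called *quality-based switching* and *always-staying*, and attributed the losses of these policies to switching cost and to penalty, respectively. However, [1] does not quantify this tradeoff, and we know of no other work that does.

Working in the model of [1], we make the following contributions.

1. In Section III, we express the least penalty through the effective capacity of the pooled channels, and the least cost of a given throughput through a linear program.
2. In Section IV, for long deadlines and under the assumptions of Section II, we find the least cost of every achievable positive penalty exponent. We then show that the extra cost of coming within a factor $1+\varepsilon$ of the least penalty is $O(1)$, $\Theta(D^{1/3})$ or $\Theta(D)$, depending on the load.
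3. In Section V, we specialize to the number of handoffs. There is always a range of loads in which one channel meets the deadline with probability tending to one, yet nearly full reliability takes linearly many handoffs.

Several ingredients are borrowed. Effective capacity is due to [7], and Lemma 1 is a classical type of estimate [8], [9]. Overriding a cheap policy when it becomes unsafe resembles shielding [10]. That rare emergencies cost little on average is familiar from feedback coding [11]. Our first-order schedule is akin to the taut-string schedules of [12]. Cube roots arising from Brownian motion with parabolic drift are discussed in [13]. We do not use the monotonicity theorem of [1].

## II. System Model

An SU transmitter (SUTx) has $V=\lfloor\rho D\rfloor$ data units to send in slots $1,\dots,D$ over $M$ channels. Channel $m$ has an occupancy state (busy or idle) and a quality state (bad or good). These are two-state Markov chains with transition matrices $\alpha^m$ and $\beta^m$, and all $2M$ chains are independent. We assume that all entries of these matrices are positive. The joint state $X_t$ is then a Markov chain with a positive transition matrix $P$.

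A busy channel carries nothing. An idle channel carries $R_B$ or $R_G$ units per slot according to its quality. The data unit is chosen so that $R_B\le R_G$ are coprime positive integers. Let $R(x)$ be the largest rate available in state $x$.

In slot $t$, the SUTx knows $X_t$ and its current channel $c_t$, and chooses $(b_t,n_t)$. Here $n_t=c_{t+1}$ is the channel it uses, and $b_t\in\{0,1\}$ indicates a transmission, which requires $n_t$ to be idle. Policies may be randomized and history dependent, and $(X_1,c_1)$ is arbitrary. Write $e_t=(X_t,c_t,b_t,n_t)$. For $e=(x,c,b,n)$, let $r(e)$ be the amount of data sent, and let
$$h(e)=(1-b)\mu_{silent}+b\,\mu_{tr}+\mathbf 1\{n\ne c\}\,\mu_{switch},$$
where the three costs are nonnegative.

Put $Y_t=\sum_{i\le t}r(e_i)$, and let $\tau$ be the first slot with $Y_t\ge V$, or $D$ if there is none. For the analysis, a policy keeps running after $\tau$ free of charge. The *operating cost* and the *penalty* of a policy $\pi$ are
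$$\Phi^\pi=\mathbb E\sum_{t\le\tau}h(e_t),\qquad W^\pi=\mathbb E\,w(V-Y_D).$$
We assume that $w$ is fixed, nondecreasing and polynomially bounded, with $w(v)=0$ for $v\le0$ and $w(1)>0$. Both the quadratic penalty simulated in [1] and the indicator of a missed deadline qualify.

The least penalty $W_D^*$ is attained by quality-based switching, which sends $R(X_t)$ in every slot. For a budget $B\ge W_D^*$, we seek
$$\Phi_D(B)=\inf\{\Phi^\pi:\ W^\pi\le B\}.$$
Below, $C$ denotes a positive constant that may change from line to line. Constants never depend on $D$, $t$ or the policy.

## III. Penalty and Cost Functions

### A. The Least Penalty

Let $e^{-\Lambda(\theta)}$ be the spectral radius of the matrix $P_\theta(x,x')=P(x,x')e^{-\theta R(x')}$. The function $\Lambda$ is analytic and increasing, with $\Lambda(0)=0$ and $\Lambda''<0$ [8]. Its derivative at zero is the stationary mean $z_*$ of $R$. It is bounded above because an all-busy state can repeat. For $\theta>0$, define
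$$\Gamma(\theta)=\Lambda(\theta)/\theta,\qquad J(\theta)=\Lambda(\theta)-\theta\Lambda'(\theta).$$
Then $J'=-\theta\Lambda''>0$ and $\Gamma'=-J/\theta^2<0$. The *effective capacity* $\Gamma$ decreases from $z_*$ to $0$.

For $z\in(0,z_*)$, let $\theta(z)$ solve $\Lambda'(\theta)=z$, and put
$$I(z)=\max_\theta\{\Lambda(\theta)-\theta z\}=J(\theta(z)),\qquad\text{so that } I'(z)=-\theta(z).$$
Throughout, the load $\rho\in(0,z_*)$ is fixed and $\theta_\rho=\theta(\rho)$.

Let $S_j$ be the sum of $R$ over the $j$ slots that follow a slot in state $x$, and let $G(j,v,x)=\mathbb E\,w(v-S_j)$. This is the least penalty when $j$ slots and $v$ units remain. It is nondecreasing in $v$.

**Lemma 1.** *For each compact $\Theta\subset(0,\infty)$ there is $C$ such that, for all $x$ and all integers $v$ and $j\ge0$,*
$$G(j,v,x)\le C(j+1)^{-1/2}e^{\theta v-j\Lambda(\theta)}\quad\text{if }\theta\in\Theta,\tag{1}$$
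$$G(j,v,x)\ge C^{-1}j^{-1/2}e^{-jI(v/j)}\quad\text{if }j\ge C,\ v/j\in\Lambda'(\Theta).\tag{2}$$
*In particular, $W_D^*$ is of exact order $D^{-1/2}e^{-DI(\rho)}$.*

The process $Z_t=G(D-t,V-Y_t,X_t)$ measures the risk that a policy has accepted by slot $t$.

**Lemma 2.** *(a) If $W^\pi\le B$, then $\Pr(\max_tZ_t>DB)\le1/D$.*

*(b) Let $B\ge W_D^*$. We have $W^\pi\le B$ if $\pi$ sends $R(X_t)$ in every slot $t$ in which*
$$G(D-t,V-Y_{t-1},X_t)>\frac{B-W_D^*}{2t^2}.\tag{3}$$

The proofs of all lemmas are in Appendix A.

### B. The Least Cost of a Throughput

For a function $u(x,c)$ and $e=(x,c,b,n)$, define
$$\nabla u(e)=\sum_{x'}P(x,x')u(x',n)-u(x,c).$$
Write $\xi(f)=\sum_e\xi(e)f(e)$. Let $\Xi$ be the polytope of probability vectors $\xi$ on the allowed $e$ that satisfy $\xi(\nabla u)=0$ for all $u$. These are the stationary state-action frequencies. We call a vertex of $\Xi$ a *mode*. The following facts are standard in MDP theory [14].

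**Lemma 3.** *(a) If $\xi(f)\ge0$ on $\Xi$, then $f+\nabla u\ge0$ for some $u$.*

*(b) Under any policy, $\sum_{i\le t}\nabla u(e_i)=Q^u_t+O(1)$, where $Q^u$ is a mean-zero martingale with bounded increments.*

*(c) For each mode $\xi$ there is a stationary rule under which $e_t$ lies in the support of $\xi$ from the second slot on. For each $f$ there is $u$ such that $f-\xi(f)=\nabla u$ on that support.*

Thus, while a mode $\xi$ is run, the partial sums of $f-\xi(f)$ form a martingale with bounded increments, up to a bounded error. We will apply Azuma's inequality to such sums.

Let $H$ be the largest convex function on $[0,z_*]$ lying on or below the points $(\xi(r),\xi(h))$, $\xi\in\Xi$, and the point $(0,0)$. The last point represents a finished packet. Since $H$ is piecewise linear,
$$H(z)=\lambda z+\sum_{k=0}^{K-1}\gamma_k[z-z_k]^+,\qquad 0<z_0<\dots<z_K=z_*,$$
with $\lambda\ge0$ and $\gamma_k>0$. Here $\lambda$ is the least long-run cost per data unit, and $z_0$ is the highest throughput available at that price. Each point $(z_k,H(z_k))$ is attained by a mode, which we call *mode $k$*.

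By Lemma 3(a), there is a function $g^0=h-\lambda r+\nabla u^0\ge0$. It vanishes on the support of mode 0. Optional stopping and $\Pr(Y_D<V)\le W^\pi/w(1)$ give, for every policy,
$$\Phi^\pi=\lambda\,\mathbb EY_\tau+\mathbb E\sum_{t\le\tau}g^0(e_t)+O(1),\qquad V-\frac{VW^\pi}{w(1)}\le\mathbb EY_\tau\le V+R_G.\tag{4}$$
So every policy with exponentially small penalty costs at least $\lambda V-O(1)$.

## IV. Asymptotically Optimal Access Policies

All our policies come from one construction. Its test (3) is a threshold on the remaining data size.

**Algorithm 1** (guarding a base policy)

1. Simulate the base policy on the observed channel states, producing its own $\tilde e_t$ and $\tilde Y_t$.
2. If (3) holds, call $t$ a *guard slot* and transmit on a best idle channel, if there is one.
3. In all other cases, take the action $(\tilde b_t,\tilde n_t)$ of the base policy.

**Lemma 4.** *Fix $\varepsilon>0$. Let $B\ge(1+\varepsilon)W_D^*$ and $\eta_D=-D^{-1}\ln(B\sqrt D)$. Algorithm 1 has penalty at most $B$. If $N$ is its number of guard slots, its operating cost is at most*
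$$\lambda V+\mathbb E\sum_{t\le D}g^0(\tilde e_t)+C(1+\mathbb EN).\tag{5}$$
*Uniformly over $\theta$ in a compact subset of $(0,\infty)$, every guard slot $t$ satisfies*
$$\tilde Y_{t-1}\le D\Big(\rho-\Gamma(\theta)+\frac{\eta_D}\theta\Big)+\Gamma(\theta)t+C\ln(2t).\tag{6}$$

For $k<K$, define $\theta_k$ and $\rho_k$ by
$$\Gamma(\theta_k)=z_k,\qquad \rho_k=\Lambda'(\theta_k)=z_k-J(\theta_k)/\theta_k<z_k.$$
The *critical load* is $\rho_c=\rho_0$. If $K=0$, we set $\rho_c=z_*$.

**Theorem 5.** *Fix $\varepsilon>0$ and $\eta\in(0,I(\rho)]$. If $B_D\ge(1+\varepsilon)W_D^*$ and $-D^{-1}\ln B_D\to\eta$, then*
$$\frac{\Phi_D(B_D)}D\ \to\ F(\rho,\eta):=\lambda\rho+\sum_{k<K:\ \rho_k<\rho}\gamma_k\Big[\rho-z_k+\frac\eta{\theta_k}\Big]^+.$$

The proof is in Appendix B. Its base policy runs the modes in order of *decreasing* throughput. It works hardest at the start, in order to keep a reserve of slots against a later outage.

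The next theorem treats the most demanding budget more finely. Let $\sigma^2$ be the smallest asymptotic variance $\lim_t\operatorname{Var}(Y_t)/t$ among the modes with throughput $z_0$ and cost $\lambda z_0$. Let $\mathfrak b$ be a standard Brownian motion. By [13],
$$\mathfrak n:=\mathbb E\max_{s\ge0}\big(\mathfrak b(s)-s^2/2\big)=0.69552\ldots$$

**Theorem 6.** *Fix $\varepsilon>0$ and $\rho\in(0,z_*)$, and let $\mathcal E_D=\Phi_D((1+\varepsilon)W_D^*)-\lambda V$. As $D\to\infty$, the following hold.*

1. *When $\rho<\rho_c$, we have $\mathcal E_D=O(1)$.*
2. *When $\rho=\rho_c$, we have $\sigma>0$ and*
$$\frac{\mathcal E_D}{D^{1/3}}\ \to\ \mathfrak n\,\gamma_0\left(\frac{\sigma^4\,\theta_0\,|\Lambda''(\theta_0)|}{(z_0-\rho_c)^2}\right)^{1/3}.\tag{7}$$
3. *When $\rho>\rho_c$, we have*
$$\frac{\mathcal E_D}D\ \to\ \sum_{k<K:\ \rho_k<\rho}\gamma_k\Big(\rho-z_k+\frac{I(\rho)}{\theta_k}\Big)>0.$$

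The proof is in Appendix C. The mechanism is that a reliable policy must keep $Y_t$ above a concave curve whose initial slope is $\Gamma(\theta_\rho)$. Mode 0 escapes from this curve if $z_0$ exceeds that slope, and falls behind it if $z_0$ is smaller. At equality, fluctuations of order $\sqrt t$ compete with a curvature term of order $t^2/D$.

Theorem 5 also solves the unconstrained problem of [1] to first order when lateness is weighted exponentially.

**Corollary 7.** *If $D^{-1}\ln L_D\to\eta\in(0,I(\rho))$, then $D^{-1}\min_\pi(\Phi^\pi+L_DW^\pi)\to F(\rho,\eta)$.*

*Proof.* For large $D$, the minimum is at most $\Phi_D(1/L_D)+1=O(D)$. A minimizer therefore has $W^\pi\le CD/L_D$, so the minimum is at least $\Phi_D(CD/L_D)$. Theorem 5 applies to both budgets. ∎

## V. Results

### A. The Number of Handoffs

Let $M\ge2$, $\mu_{switch}=1$ and $\mu_{tr}=\mu_{silent}=0$, so that $\Phi^\pi$ is the expected number of handoffs. The zero-cost modes are those that never switch. Hence $\lambda=0$, and $z_0$ is the largest mean rate of a single channel. Moreover $z_0<z_*$, because any channel can be busy while another is idle. All three cases of Theorem 6 therefore occur.

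Below $\rho_c$, a bounded expected number of handoffs achieves the penalty of all $M$ channels up to the factor $1+\varepsilon$. For $\rho_c<\rho<z_0$, staying on the best channel meets the deadline with probability tending to one. Nevertheless, no causal policy comes within a constant factor of $W_D^*$ with $o(D)$ expected handoffs.

### B. Comparison With Quality-Based Switching

Suppose further that $R_B=R_G=1$ and that each channel is idle with probability $p$, independently across slots. Then $z_*=1-(1-p)^M$.

In steady state the current channel is idle with probability $p$, so $\xi(r)\le p+\xi(h)$ on $\Xi$. Equality holds for always-staying, and for quality-based switching that moves only to gain a slot. Thus $H(z)=[z-p]^+$. Also $\Lambda(\theta)=-\ln(1-z_*+z_*e^{-\theta})$.

Let $\mathrm{KL}$ be the binary relative entropy. Direct substitution gives $I(z)=\mathrm{KL}(z\|z_*)$ and
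$$\mathrm{KL}(z\|\rho_c)=I(z)+\theta_0(z-p).$$
So the critical load is the root $\rho_c<p$ of
$$\mathrm{KL}(p\|\rho_c)=\mathrm{KL}(p\|z_*),$$
and above it the least number of handoffs per slot tends to $\mathrm{KL}(\rho\|\rho_c)/\theta_0$.

For $M=2$ and $p=1/2$, we get $\rho_c=1/4$, $\theta_0=\ln9$, $\sigma^2=1/4$ and $|\Lambda''(\theta_0)|=3/16$. The table gives the leading terms from these formulas. Quality-based switching makes $\rho D/3+o(D)$ handoffs on average.

| Load $\rho$ | Least handoffs for penalty $(1+\varepsilon)W_D^*$ | Quality-based switching |
|---|---|---|
| 0.20 | $O(1)$ | $0.067D$ |
| 0.25 | $0.52D^{1/3}$ | $0.083D$ |
| 0.40 | $0.025D$ | $0.133D$ |
| 0.50 | $0.065D$ | $0.167D$ |
| 0.60 | $0.125D$ | $0.200D$ |

## VI. Conclusion

We have determined the asymptotic cost of nearly full reliability in deadline-constrained access over Markov channels with positive transition probabilities. The extra cost is bounded when the cheapest mode outpaces the effective capacity $\Gamma(\theta_\rho)$, of order $D^{1/3}$ when the two are equal, and linear otherwise. A simple base policy with a threshold guard attains each order. The second-order term above the critical load remains open, as does the regime in which $\varepsilon$ shrinks with $D$.

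## Appendix A: Proofs of Lemmas 1–4

*Lemma 1.* With $\zeta=\theta+\mathrm i\omega$, Fourier inversion gives
$$\Pr(S_j=l)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\zeta l}(P_\zeta^j\mathbf 1)(x)\,d\omega.$$
For $0<|\omega|\le\pi$, the diagonal entries of $P_\zeta$ have phases $1$, $e^{-\mathrm i\omega R_B}$ and $e^{-\mathrm i\omega R_G}$. By coprimality these are not all equal. By Wielandt's theorem, the spectral radius of $P_\zeta$ is then strictly below $e^{-\Lambda(\theta)}$.

Near $\omega=0$ the Perron eigenvalue is simple. Hence $(P_\zeta^j\mathbf 1)(x)=\psi(\zeta,x)e^{-j\Lambda(\zeta)}$ up to an exponentially smaller term, where $\psi$ is analytic and positive at real $\zeta$. Furthermore,
$$\Lambda(\zeta)=\Lambda(\theta)+\mathrm i\omega\Lambda'(\theta)+|\Lambda''(\theta)|\omega^2/2+O(\omega^3).$$
These estimates are uniform over compact sets of $\theta$. Bounding the integrand in modulus gives
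$$\Pr(S_j=l)\le C(j+1)^{-1/2}e^{\theta l-j\Lambda(\theta)}.$$
When $l=j\Lambda'(\theta)$, the linear phase cancels, and Laplace's method gives a lower bound of the same order for large $j$.

Now $G(j,v,x)=\sum_{i\ge1}w(i)\Pr(S_j=v-i)$. Inequality (1) follows from $\sum_iw(i)e^{-\theta i}<\infty$. Inequality (2) follows from the term $i=1$, since $I$ is locally Lipschitz. Finally, $W_D^*=G(D-1,V-R(X_1),X_1)$. ∎

*Lemma 2.* Let $Z_t'=G(D-t,V-Y_{t-1}-R(X_t),X_t)\le Z_t$. Then $Z_1'=W_D^*$, and the conditional mean of $Z_t'$ given the first $t-1$ slots is $Z_{t-1}$. So $Z$ is a nonnegative submartingale with $Z_D=w(V-Y_D)$, and (a) is Doob's inequality.

In (b), $Z_t=Z_t'$ when (3) holds, and $Z_t\le(B-W_D^*)/(2t^2)$ otherwise. Hence
$$W^\pi=W_D^*+\sum_t\mathbb E(Z_t-Z_t')\le B.\qquad∎$$

*Lemma 3.* Part (a) is linear programming duality: $\min_\Xi\xi(f)=\max_u\min_e(f+\nabla u)(e)$.

For (b), the sum telescopes with
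$$Q_t^u=\sum_{i<t}\Big[\sum_{x'}P(X_i,x')u(x',n_i)-u(X_{i+1},n_i)\Big].$$

For (c), suppose a vertex charges $j$ pairs $(x,c)$. The equality constraints have rank at most $j$ on its support, so it charges just one action per pair. The pairs form a single closed class, since otherwise the vertex would be a mixture. As $P>0$, this class contains a pair $(x,c')$ for every $x$. At a pair $(x,c)$ outside the class, use the action of $(x,c')$; the next pair then lies in the class. The last claim is the Poisson equation on the class. ∎

*Lemma 4.* The penalty bound is Lemma 2(b). The algorithm sends at least as much as the base policy in every slot, so $Y_t\ge\tilde Y_t$ and it finishes no later. Also $h(e_t)=h(\tilde e_t)$ unless $t$ or $t-1$ is a guard slot. Applying (4) to the base policy gives (5).

For (6), note that $B-W_D^*\ge\varepsilon B/(1+\varepsilon)$ and $D\le t(D-t+1)$. Then (1) and (3) imply
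$$\theta(V-Y_{t-1})-(D-t)\Lambda(\theta)\ge-D\eta_D-\tfrac52\ln t-C.$$
Rearranging and using $\tilde Y_{t-1}\le Y_{t-1}$ gives (6). ∎

## Appendix B: Proof of Theorem 5

For $k<K$, put $d_k=[\rho-z_k+\eta/\theta_k]^+$ if $\rho_k<\rho$, and $d_k=0$ otherwise.

*Lower bound.* Let $W^\pi\le B_D$, and consider $k$ with $d_k>0$. Since $\eta\le I(\rho)<I(\rho_k)$, the number $\phi_k=\eta/I(\rho_k)$ lies in $(0,1)$. Put $t_k=D-\lceil\phi_kD\rceil$ and fix a small $\delta>0$.

Suppose that $V-Y_{t_k}\ge(\rho_k+\delta)(D-t_k)$. By (2) and the monotonicity of $G$,
$$Z_{t_k}\ge e^{-\phi_kDI(\rho_k+\delta)-o(D)}.$$
This exceeds $DB_D$ for large $D$, because $\phi_kI(\rho_k+\delta)<\eta$. By Lemma 2(a), the event has probability at most $1/D$. Now use $Y_{t_k\wedge\tau}\ge\min(Y_{t_k},V)$, let $\delta\to0$, and recall that $z_k-\rho_k=I(\rho_k)/\theta_k$. We obtain
$$\mathbb EY_{t_k\wedge\tau}-z_kt_k\ge D\big(\rho-z_k+\phi_k(z_k-\rho_k)\big)-o(D)=Dd_k-o(D).\tag{8}$$

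For any $\mathcal K\subseteq\{0,\dots,K-1\}$, the function $h-\lambda r-\sum_{k\in\mathcal K}\gamma_k(r-z_k)$ has nonnegative mean on $\Xi$, by the definition of $H$. In slot $t$, apply Lemma 3(a) with $\mathcal K=\{k:d_k>0,\ t\le t_k\}$. This set changes at most $K$ times. Summing up to $\tau$ and using Lemma 3(b), we get
$$\Phi^\pi\ge\lambda\,\mathbb EY_\tau+\sum_{k:\,d_k>0}\gamma_k\big(\mathbb EY_{t_k\wedge\tau}-z_kt_k\big)-O(1).$$
By (4) and (8), this is at least $DF(\rho,\eta)-o(D)$.

*Upper bound.* Fix $\delta\in(0,1)$ and define the concave function
$$\ell(s)=\min\Big\{z_*s,\ \min_{k<K}(d_k+\delta+z_ks)\Big\},\qquad0\le s\le1.$$
The base policy runs mode $k$ while $\ell$ has slope $z_k$ at $t/D$. By Azuma's inequality, with probability $1-o(1)$,
$$\max_t|\tilde Y_t-D\ell(t/D)|\le D^{2/3}.$$

Let $t$ be a guard slot. If $\rho_k<\rho$, then (6) with $\theta=\theta_k$ gives
$$\tilde Y_{t-1}\le Dd_k+z_kt+o(D).$$
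Since $\eta\le I(\rho)=\theta_\rho(\Gamma(\theta_\rho)-\rho)$, inequality (6) with $\theta=\theta_\rho$ gives
$$\tilde Y_{t-1}\le\Gamma(\theta_\rho)t+o(D).$$
Here $\Gamma(\theta_\rho)<z_*$, and $\Gamma(\theta_\rho)\le z_k$ whenever $\rho_k\ge\rho$. So a guard slot $t\ge\delta D$ forces $\tilde Y_{t-1}$ below $D\ell(t/D)$ by a fixed positive multiple of $D$. Hence $\mathbb EN\le\delta D+o(D)$.

Under mode $j$, the mean of $g^0$ is $\sum_k\gamma_k[z_j-z_k]^+$. By concavity,
$$\int_0^1[\ell'(s)-z_k]^+ds=\max_s\big(\ell(s)-z_ks\big)\le d_k+\delta.$$
Therefore (5) is at most $DF(\rho,\eta)+C\delta D+o(D)$, with $C$ independent of $\delta$. Let $\delta\to0$. ∎

## Appendix C: Proof of Theorem 6

Here $B=(1+\varepsilon)W_D^*$. By Lemma 1, $D\eta_D=DI(\rho)+O(1)$.

*Case 1.* The lower bound follows from (4). For the upper bound, let the base policy run mode 0, so that $\sum_tg^0(\tilde e_t)=O(1)$. By (6) with $\theta=\theta_\rho$, a guard slot satisfies
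$$\tilde Y_{t-1}\le\Gamma(\theta_\rho)t+C\ln(2t).$$
Since $\rho<\rho_c$ means $\Gamma(\theta_\rho)<z_0$, Azuma's inequality bounds the probability of this event by $Ce^{-t/C}$. So $\mathbb EN=O(1)$, and (5) completes the proof.

*Case 3.* Apply Theorem 5 with $\eta=I(\rho)$. Each term is positive, because $\theta_k\ne\theta_\rho$ implies $I(\rho)>\Lambda(\theta_k)-\theta_k\rho=\theta_k(z_k-\rho)$.

*Case 2.* Now $\theta_\rho=\theta_0$. Write $\gamma=\gamma_0$ and $\eta=I(\rho)=J(\theta_0)=\theta_0(z_0-\rho)$. We proceed in four steps.

**Step 1: The curve.** For $s\in[0,1]$, define
$$y(s)=\min_{\theta_0\le\theta\le\theta_0+1}\{\rho+\eta/\theta-(1-s)\Gamma(\theta)\},\qquad y_t=Dy(t/D).$$
The function $y$ is concave, its slopes lie in $(0,z_0]$, and $y(0)=0$. The $\theta$-derivative of the expression in braces is $((1-s)J(\theta)-\eta)/\theta^2$. So for small $s$ the minimizer $\hat\theta(s)$ solves $(1-s)J(\hat\theta)=\eta$.

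It follows that $y'(s)=\Gamma(\hat\theta(s))$ and $\hat\theta'(0)=\eta/(\theta_0|\Lambda''(\theta_0)|)$. Hence
$$y(s)=z_0s-\kappa s^2+O(s^3),\qquad\kappa=\frac{(z_0-\rho)^2}{2\theta_0|\Lambda''(\theta_0)|}.\tag{9}$$
By concavity, $y(s)\le z_0s-\kappa's^2$ on $[0,1]$ for some $\kappa'>0$. By Brownian scaling, the right side of (7) equals $\gamma\chi$, where
$$\chi=\mathbb E\max_{s\ge0}\big(\sigma\mathfrak b(s)-\kappa s^2\big).$$

By (6), every guard slot satisfies
$$\tilde Y_{t-1}\le y_t+C\ln D.\tag{10}$$
Conversely, every policy with $W^\pi\le B$ satisfies, with probability at least $1-1/D$,
$$Y_t\ge y_t-C\ln D\quad\text{for all }t\le D^{3/4}.\tag{11}$$
To prove (11), note that $\rho-y(s)=(1-s)\Lambda'(\hat\theta(s))$ for small $s$. Thus
$$(D-t)\,I\Big(\frac{\rho D-y_t}{D-t}\Big)=D\eta.$$
Also $I'\le-\theta_0/2$ near $\rho$. If the constant in (11) is large enough, a violation of (11) therefore gives $Z_t>DB$ by (2). Lemma 2(a) applies.

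**Step 2: A pathwise identity.** By Lemma 3(a), there is a function
$$g^1=h-\lambda r-\gamma(r-z_0)+\nabla u^1\ge0.$$
It vanishes on the supports of modes 0 and 1. Put $u=(u^0-u^1)/\gamma$, $Q=Q^u$ and $A_t^j=\sum_{i\le t}g^j(e_i)$. Since $g^0-g^1=\gamma(r-z_0+\nabla u)$, every policy satisfies
$$A_t^0-A_t^1=\gamma(Y_t-z_0t+Q_t)+O(1).\tag{12}$$
The predictable variation of $Q$ is $\langle Q\rangle_t=\sum_{i<t}\nu(e_i)$, where $\nu(e)$ is the variance of $u(x',n)$ under $x'\sim P(x,\cdot)$.

A mode $\xi$ has throughput $z_0$ and cost $\lambda z_0$ exactly when $\xi(g^0+g^1)=0$. Under such a mode, (12) gives $Y_t-z_0t=-Q_t+O(1)$, so its asymptotic variance is $\xi(\nu)$. This variance is positive. Otherwise $Y_t-z_0t$ would be bounded almost surely, whereas arbitrarily long all-busy periods have positive probability. Choose mode 0 so that $\xi(\nu)=\sigma^2$.

We use the martingale invariance principle in the following form [15]. Consider martingales $Q$ indexed by $D$, starting at zero, with uniformly bounded increments and $\langle Q\rangle_\infty=\infty$. Let
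$$T_D(s)=\min\{t:\langle Q\rangle_t\ge sD^{2/3}\},\qquad\mathfrak b_D(s)=D^{-1/3}Q_{T_D(s)}.$$
Then $\mathfrak b_D$ converges weakly to $\mathfrak b$, uniformly on compact intervals. To apply this, extend $Q$ beyond slot $D$ by independent fair $\pm1$ steps.

**Step 3: Upper bound.** In this step $Y$, $Q$ and $A^j$ refer to the base policy. Put $\Delta=D^{1/4}$ and divide time into blocks of $l=\lceil D^{1/6}\rceil$ slots. The block following slot $t$ runs mode 1 if $Y_t-y_t<\Delta$, and mode 0 otherwise. The gap $Y_t-y_t$ changes by at most $R_G$ per slot.

We first bound $N$. Let $t\ge\Delta$ be a guard slot. By (10), its block runs mode 1 when $D$ is large. Suppose the current run of mode-1 blocks began after slot $t'$. Then either $t'=0$ or $Y_{t'}-y_{t'}\ge\Delta-R_Gl$. In both cases,
$$t-1-t'\ge\frac\Delta{2R_G},\qquad Y_{t-1}-Y_{t'}\le z_0(t-1-t')+C\ln D.$$
Mode 1 has throughput $z_1>z_0$. By Azuma's inequality, this event has probability at most $e^{-\Delta/C}$ for each pair $(t',t)$. A union bound gives $\mathbb EN\le\Delta+o(1)$.

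Let $L$ be the number of mode-1 blocks, and let $t^*$ be the end of the last one. There are at most $2L$ runs, and $g^1$ vanishes except in the first slot of a run. So $A_D^1=O(L)$. Also $A_D^0=A_{t^*}^0+O(1)$ and $Y_{t^*}\le y_{t^*}+\Delta+R_Gl$. By (12),
$$A_D^0\le\gamma\Psi+C(\Delta+L),\qquad\Psi:=\max_{0\le t\le D}(y_t-z_0t+Q_t).$$
Each complete mode-1 block adds $\gamma(z_1-z_0)l-O(1)$ to $A^0$ in conditional expectation. Hence $l(\mathbb EL-1)\le C\,\mathbb EA_D^0$, and
$$\mathbb EA_D^0\le(\gamma+o(1))\,\mathbb E\Psi+O(\Delta).\tag{13}$$

For $a\ge0$ and integers $j\ge0$, the maximal form of Azuma's inequality gives
$$\Pr\Big(\max_{jD^{2/3}\le t\le(j+1)D^{2/3}}\big(Q_t-\kappa't^2/D\big)\ge aD^{1/3}\Big)\le\exp\Big(-\frac{(a+\kappa'j^2)^2}{C(j+1)}\Big).$$
Summing over $j$ shows that $\Psi/D^{1/3}$ is uniformly integrable. It also shows that times $t>TD^{2/3}$ affect $\Psi$ with a probability that vanishes as $T\to\infty$, uniformly in $D$.

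In particular, (13) gives $l\,\mathbb EL=O(D^{1/3})$. So the expected number of slots outside the support of mode 0 is $O(D^{1/3})$. Lemma 3(b) and (c) with $f=\nu$ now give, for fixed $T$,
$$\max_{t\le TD^{2/3}}|\langle Q\rangle_t-\sigma^2t|=O_P(D^{1/3}),$$
where $O_P$ denotes boundedness in probability. Since $Q_t=D^{1/3}\mathfrak b_D(\langle Q\rangle_t/D^{2/3})$, the invariance principle and (9) yield $\mathbb E\Psi/D^{1/3}\to\chi$. By (5) and (13),
$$\limsup_{D\to\infty}\mathcal E_D/D^{1/3}\le\gamma\chi.$$

**Step 4: Lower bound.** Take policies with $W^\pi\le B$ and $\Phi^\pi\le\Phi_D(B)+1$. By (4) and Step 3,
$$\mathbb EA_\tau^0=\mathcal E_D+O(1)=O(D^{1/3}).$$
Fix $T$ and put $\bar t=\lceil(T+1)D^{2/3}\rceil$. For large $D$, we have $\bar t<\tau$ on every path.

Combine (9), (11) and (12) with $A^1\ge0$. With probability at least $1-1/D$,
$$A_\tau^0\ge\gamma\max_{t\le\bar t}\big(Q_t-\kappa t^2/D\big)-O(\ln D),\tag{14}$$
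and also $A_{\bar t}^1\le A_{\bar t}^0+\gamma|Q_{\bar t}|+O(D^{1/3})$. Hence $A_{\bar t}^0+A_{\bar t}^1=O_P(D^{1/3})$.

It remains to rule out that the policy lowers the variance of $Q$. For a sufficiently large constant $C_1$, the function
$$\nu-\sigma^2+C_1(g^0+g^1)$$
has nonnegative mean under each of the finitely many modes, and hence on $\Xi$. By Lemma 3(a) and (b),
$$\langle Q\rangle_t\ge\sigma^2t-O_P(D^{1/3})\quad\text{uniformly for }t\le\bar t.$$
So $T_D(\sigma^2s)\le sD^{2/3}+O_P(D^{1/3})$ uniformly for $s\le T$, and these times are below $\bar t$ with probability tending to one. Inserting them in (14) gives
$$\frac{A_\tau^0}{D^{1/3}}\ge\gamma\sup_{s\le T}\big(\mathfrak b_D(\sigma^2s)-\kappa s^2\big)-o_P(1).$$
Since $A_\tau^0\ge0$, the invariance principle and Fatou's lemma give
$$\liminf_{D\to\infty}\frac{\mathcal E_D}{D^{1/3}}\ge\gamma\,\mathbb E\max_{s\le T}\big(\sigma\mathfrak b(s)-\kappa s^2\big).$$
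Letting $T\to\infty$ proves (7). ∎

## References

[1] Z. Xue, A. Gong, Y.-H. Lo, S. Tian, and Y. Zhang, "Deadline-constrained opportunistic spectrum access with spectrum handoff," arXiv:2305.12430, 2023.

[2] Y. Wu, Q. Yang, X. Liu, and K. S. Kwak, "Delay-constrained optimal transmission with proactive spectrum handoff in cognitive radio networks," *IEEE Trans. Commun.*, vol. 64, no. 7, 2016.

[3] H. Ding, X. Li, Y. Ma, and Y. Fang, "Energy-efficient channel switching in cognitive radio networks: A reinforcement learning approach," *IEEE Trans. Veh. Technol.*, vol. 69, no. 10, 2020.

[4] J. Wang, Y. Nazarathy, and T. Taimre, "The value of information and efficient switching in channel selection," arXiv:2101.03888, 2021.

[5] J. Lee and N. Jindal, "Asymptotically optimal policies for hard-deadline scheduling over fading channels," arXiv:0906.5397, 2009.

[6] M. Ono, M. Pavone, Y. Kuwata, and J. Balaram, "Chance-constrained dynamic programming with application to risk-aware robotic space exploration," *Auton. Robots*, vol. 39, 2015.

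[7] D. Wu and R. Negi, "Effective capacity: A wireless link model for support of quality of service," *IEEE Trans. Wireless Commun.*, vol. 2, no. 4, 2003.

[8] H. D. Miller, "A convexity property in the theory of random variables defined on a finite Markov chain," *Ann. Math. Statist.*, vol. 32, 1961.

[9] I. Kontoyiannis and S. P. Meyn, "Spectral theory and limit theorems for geometrically ergodic Markov processes," *Ann. Appl. Probab.*, vol. 13, 2003.

[10] M. Alshiekh *et al.*, "Safe reinforcement learning via shielding," in *Proc. AAAI*, 2018.

[11] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Probl. Inf. Transm.*, vol. 12, no. 4, 1976.

[12] M. A. Zafer and E. Modiano, "A calculus approach to energy-efficient data transmission with quality-of-service constraints," *IEEE/ACM Trans. Netw.*, vol. 17, no. 3, 2009.

[13] S. Janson, G. Louchard, and A. Martin-Löf, "The maximum of Brownian motion with parabolic drift," *Electron. J. Probab.*, vol. 15, 2010; arXiv:1002.0497.

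[14] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2005.

[15] R. Durrett and S. I. Resnick, "Functional limit theorems for dependent variables," *Ann. Probab.*, vol. 6, 1978.
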